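# Subjects versus Recording Time in Shared ICA: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared ICA (ShICA) can separate Gaussian components because their noise levels vary across subjects. We ask how much recording time is saved by enrolling more subjects when this variation is weak. Take $p$ components, $m$ subjects with unknown mixing matrices, and unknown noise variances that fluctuate by $\delta$. We show that the minimax number of samples per subject is of order $p+\delta^{-2}(p/m+\sqrt{p/m})$, and that a joint diagonalization criterion attains it. We then give a polynomial-time algorithm that needs $p+\delta^{-2}p/\sqrt m$ samples, up to a factor $\sqrt{\log p}$. Finally, we prove that low-degree polynomials cannot improve on $\delta^{-2}p/\sqrt m$, up to logarithms. For such estimators, four times as many subjects are needed to halve the recording. With the super-Gaussian density of ShICA-ML, the same barrier holds until the sample size is about $p^2$.

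## 1 Introduction

A group study in neuroimaging can spend its budget on more subjects or on longer recordings. In the Shared ICA model of Richard, Ablin, Thirion, Gramfort and Hyvärinen [1], both help to separate the shared components. Longer recordings give better covariance estimates. More subjects give more noise variances, and differences between these variances are what makes Gaussian components identifiable. However, each new subject also brings an unknown mixing matrix and $p$ unknown variances.

The identifiability theorem of [1] does not say how the two resources trade against each other. The closest finite-sample theory, by Bi et al. [2], concerns $m$ environments with a common mixing matrix. For variances that fluctuate independently by $\delta$, their estimators are guaranteed to work with $n\gtrsim p/\delta^2$ samples per environment, whatever $m$ is. Their lower bound only asks for $n\gtrsim p/(m\delta^2)$. They leave uniform rates for growing $m$ open.

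Here we determine the trade-off for ShICA. The answer depends on whether computation is limited.

| Estimators | Samples per subject, Gaussian components | Result |
|---|---|---|
| Unrestricted | $p+\delta^{-2}\big(p/m+\sqrt{p/m}\big)$ | necessary and sufficient (Theorem 1) |
| Polynomial time | $p+\delta^{-2}p\sqrt{(\log p)/m}$ | sufficient (Theorem 2) |
| Polynomials of degree $D$ | $D^{-C}\,\delta^{-2}p/\sqrt m$ | necessary (Theorem 3) |

For example, let $m=p$ and $\delta^2=1/p$. Separation becomes possible at $n\asymp p$ and low-degree methods need $n\approx p^{3/2}$, whereas the condition $n\gtrsim p/\delta^2$ asks for $p^2$.

Section 2 sets up the model and gives the statistical threshold. Section 3 describes the two estimators. Section 4 gives the computational lower bound, which rests on a new estimate for the cumulants of a random orthonormal basis. Section 5 discusses earlier work.

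## 2 Shared ICA with weak noise diversity

**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $[M,X]=MX-XM$. The $l$-th entry of a diagonal matrix $\Sigma_i$ is $\Sigma_{il}$. We fix a constant $B\ge2$. The positive constants $c,C,C_0$, and those hidden in $O(\cdot)$, depend only on $B$. For matrices, $O(\cdot)$ refers to the operator norm.

**Model definition.** We observe $n$ independent samples from the model of [1],
$$\mathbf x_i=A_i(\mathbf s+\mathbf n_i),\qquad i=1,\dots,m. \tag{1}$$
The matrices $A_i\in\mathbb R^{p\times p}$ are invertible and otherwise arbitrary. The noises $\mathbf n_i\sim\mathcal N(0,\Sigma_i)$ have diagonal covariances and are independent of each other and of $\mathbf s$. The components $s_l$ are independent, centered and of unit variance, with $\mathbb E e^{ts_l}\le e^{Bt^2/2}$ for all $t$.

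We measure noise diversity by a number $0<\delta\le1/2$. Put $d_{il}=\Sigma_{il}-\frac1m\sum_k\Sigma_{kl}$.

**Assumption 1 (Noise diversity of size $\delta$).** For all $i$ and all $j\ne l$,
$$B^{-1}\le\Sigma_{il}\le B,\qquad |d_{il}|\le B\delta,\qquad \frac1m\sum_{i=1}^m(d_{ij}-d_{il})^2\ge\delta^2 .$$

Throughout, $m\ge\max(3,C_0\log p)$ and $p\ge C_0\log(mn)$, with $C_0$ large. By a packing argument, Assumption 1 already forces $m\ge c\log p$.

**Error measure.** Let $\hat W$ estimate the unmixing matrix of view 1. Let $R$ be $\hat WA_1$ with its rows scaled to unit length, and set
$$\operatorname{err}(\hat W)=1-\frac1p\sum_{l=1}^p\max_jR_{jl}^2\ \in[0,1].$$
Like the Amari distance, this is an average over components that vanishes exactly when $\hat WA_1$ is a scaled permutation.

**The random-effects instance.** Our lower bounds use
$$\Sigma_{il}=1+\delta g_{il},\qquad A_1=\dots=A_m=O. \tag{2}$$
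Here the $g_{il}$ are independent uniform signs, and $O$ is an independent Haar matrix in $SO(p)$ with columns $\mathbf o_l$. By Hoeffding's inequality, Assumption 1 holds with probability at least $1-Cp^2e^{-cm}\ge0.9$.

**Statistical threshold.** Define
$$n_{\rm stat}=p+\frac1{\delta^2}\Big(\frac pm+\sqrt{\frac pm}\Big).$$

**Theorem 1 (Minimax sample size).**

(a) The estimator of Section 3.2 satisfies $\mathbb E\operatorname{err}(\hat W)\le C\sqrt{n_{\rm stat}/n}$ in every model (1) that meets Assumption 1.

(b) If $n\le c\,n_{\rm stat}$, then every estimator has $\mathbb E\operatorname{err}(\hat W)\ge1/2$ in some model (1) with Gaussian components that meets Assumption 1.

The proof is in Appendix A.3. Apart from the requirement $n\gtrsim p$, what matters for $m\le p$ is the total recording time $nm$. For $m>p$, the cost of the unknown variances dominates, and what matters is $n\sqrt{mp}$.

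## 3 Estimation via joint diagonalization

### 3.1 Aligning the views

We first express all views in one coordinate system. Let $\hat C_{ik}$ be the sample mean of $\mathbf x_i\mathbf x_k^\top$. Using all samples, set
$$H=\big(\operatorname{sym}(\hat C_{12}\hat C_{32}^{-1}\hat C_{31})\big)^{-1/2},$$
where $\operatorname{sym}$ denotes the symmetric part. The matrix in parentheses estimates $A_1A_1^\top$, so $HA_1$ is nearly orthogonal.

Let $\mathcal I=\{4,\dots,m\}$, and write $\operatorname{avg}$ for the average over $\mathcal I$. Split the samples into two halves, discarding one sample if $n$ is odd. With the covariances of the first half, form
$$K_i=\big(H\hat C_{1i}\hat C_{ii}^{-1}\hat C_{i1}H\big)^{-1},\qquad M_i=K_i-\operatorname{avg}_kK_k,\qquad i\in\mathcal I. \tag{3}$$
Define $K_i'$ and $M_i'$ in the same way from the second half. If one of these matrices is undefined, our estimators return $I_p$.

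Put $\Delta_i=\Sigma_i-\operatorname{avg}_k\Sigma_k$ and $\varepsilon=\sqrt{p/n}$. Let $\mathcal F$ be the $\sigma$-field generated by the components and by the noises of views 1, 2 and 3.

**Proposition 1 (Reduction to joint diagonalization).** Suppose that Assumption 1 holds and $\varepsilon\le c$. On an event in $\mathcal F$ of probability at least $1-1/n$, there is an $\mathcal F$-measurable orthogonal matrix $U$ with $\|HA_1-U\|\le C\varepsilon$. Moreover, with conditional probability at least $1-1/n$,
$$M_i=F_i+N_i-\bar N,\qquad M_i'=F_i'+N_i'-\bar N'\qquad\text{for all }i\in\mathcal I,$$
where $\bar N=\operatorname{avg}N_i$, $\bar N'=\operatorname{avg}N_i'$, and the following hold.

1. The $F_i$ are $\mathcal F$-measurable, $\operatorname{avg}F_i=0$, and $\|F_i-U\Delta_iU^\top\|\le C\varepsilon\delta$. The same holds for the $F_i'$.
2. Given $\mathcal F$, all the $N_i$ and $N_i'$ are independent, symmetric and centered. Each satisfies $\mathbb E[e^{\langle N,X\rangle}\mid\mathcal F]\le e^{C\|X\|_F^2/n}$ for every matrix $X$.

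The proof is in Appendix A.2. The signal in one matrix has size $\delta$ and its noise has size $\varepsilon$, so the noise may be much larger than the signal. What makes pooling possible is that the error which does not average out over subjects is only $\varepsilon\delta$.

It remains to estimate the columns $\mathbf u_l$ of $U$. Given an estimate $\hat Q$ of $U$, we return $\hat W=\hat Q^\top H$. The other views are then unmixed, with the components in the same order, by $\hat Q^\top(\hat C_{i1}H)^{-1}$.

### 3.2 A statistically optimal criterion

The estimator of Theorem 1 takes for $\hat Q$ a global maximizer of
$$\sum_{j=1}^p\operatorname{avg}_i\,(\mathbf q_j^\top M_i\mathbf q_j)(\mathbf q_j^\top M_i'\mathbf q_j) \tag{4}$$
over orthogonal matrices $Q=[\mathbf q_1,\dots,\mathbf q_p]$. This is the criterion of Cardoso and Souloumiac [3], with each square replaced by a product across the two halves. The replacement removes the bias due to squared noise.

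### 3.3 A polynomial-time estimator

The matrices that commute with every $U\Delta_iU^\top$ are the linear combinations of the $\mathbf u_l\mathbf u_l^\top$. We estimate this linear space by an eigenvalue problem, and then extract its rank-one elements.

> **Algorithm 1.**
>
> 1. Compute the $M_i$ and $M_i'$ by (3).
> 2. Let $\hat{\mathcal L}$ be the symmetric part of the operator $X\mapsto\operatorname{avg}_i[M_i,[M_i',X]]$ on $\mathbb R^{p\times p}$. Let $\hat\Pi$ be the spectral projector for its $p$ smallest eigenvalues.
> 3. Place the $p^2$ matrices $\hat\Pi(\mathbf e_a\mathbf e_b^\top)$ side by side and clip the singular values of this array at 1. Stack the resulting blocks vertically and clip again. The new blocks define a linear map $\tilde\Pi$.
> 4. Repeat $p^{C}$ times: draw a standard Gaussian matrix $G$, and let $\mathbf v$ be the leading left singular vector of $\tilde\Pi(G)$. If $\|\hat\Pi(\mathbf v\mathbf v^\top)\|\ge0.8$, record the leading left singular vector of $\hat\Pi(\mathbf v\mathbf v^\top)$.
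> 5. Greedily keep up to $p$ recorded vectors whose pairwise inner products are below $1/2$ in absolute value. Complete them with arbitrary unit vectors to form $\hat Q$. Return $\hat Q^\top H$.

Neither estimator needs to know $\delta$ or the noise variances. Define
$$n_{\rm comp}=p+\frac p{\delta^2}\sqrt{\frac{\log p}m}.$$

**Theorem 2 (Polynomial-time separation).** Algorithm 1 runs in time polynomial in $p$, $m$ and $n$. It satisfies $\mathbb E\operatorname{err}(\hat W)\le C\,n_{\rm comp}/n$ in every model (1) that meets Assumption 1.

The proof is in Appendix A.4. In particular, recordings of the minimal length $n\asymp p$ suffice once there are $\delta^{-4}\log p$ subjects. With unlimited computation, Theorem 1 requires only $\delta^{-2}+\delta^{-4}/p$ subjects, in addition to the standing condition $m\gtrsim\log p$.

## 4 A low-degree lower bound for Gaussian and non-Gaussian components

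We now show that the factor $\sqrt m$ cannot be improved by low-degree polynomials, a standard proxy for efficient algorithms [4]. We use the instance (2). The components are either all standard Gaussian, or all drawn from the density that ShICA-ML assumes,
$$\tfrac12\mathcal N(0,\tfrac12)+\tfrac12\mathcal N(0,\tfrac32). \tag{5}$$

The target must not depend on the signs or the order of the components. We take
$$T=\sum_{l=1}^p\mathbf o_l^{\otimes4},\qquad \|T\|_F^2=p.$$
Viewed as an operator on matrices, $T$ is the projector onto the span of the $\mathbf o_l\mathbf o_l^\top$, the kind of object estimated in step 2 of Algorithm 1.

Any successful separation yields an estimate of $T$. Indeed, suppose that $\operatorname{err}(\hat W)\le\eta$. All but $2\eta p$ columns of $R$ then contain an entry whose square exceeds $1/2$, and these entries lie in distinct rows. So the row-normalized $\hat W$ is within $C\sqrt{\eta p}$, in Frobenius norm, of a signed row permutation of $O^\top$. The same holds for its orthogonal polar factor, whose rows $\hat{\mathbf o}_j$ therefore satisfy $\|\sum_j\hat{\mathbf o}_j^{\otimes4}-T\|_F^2\le C\eta p$.

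**Theorem 3 (Low-degree barrier).** Let $\Lambda=mn^2\delta^4$ for Gaussian components, and $\Lambda=mn^2\delta^4+n/16$ for the density (5). There is an absolute constant $C$ with the following property. If $4\le D\le\sqrt{p/3}$ and $\Lambda\le p^2/D^C$, then every tensor $f$ whose entries are polynomials of degree at most $D$ in the data satisfies
$$\mathbb E\|f-T\|_F^2\ge p-4 .$$

The proof is in Appendix A.6. The estimate $f=0$ has error $p$, so these polynomials learn essentially nothing. For polylogarithmic $D$, the barrier is at $n\approx p/(\delta^2\sqrt m)$ for Gaussian components. For the density (5), it is at
$$n\approx\min\Big(\frac p{\delta^2\sqrt m},\ p^2\Big).$$
Up to logarithms and the requirement $n\gtrsim p$, Theorem 2 attains the first term. Single-view ICA attains the second [5].

Two common routes to such a bound are unavailable here. One is to bound the power of tests for noise diversity, but diversity is easy to detect from the traces of the covariances. The other is to reveal all components but one, but orthogonality then determines the last. We therefore treat all $p$ dependent directions together.

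For random tensors $T_0,\dots,T_d$, let $\kappa(T_0,\dots,T_d)$ be the tensor of joint cumulants obtained by taking one entry from each. Put $T^{(q)}=\sum_l\mathbf o_l^{\otimes q}$.

**Proposition 2 (Cumulants of a Haar basis).** Let $q_0,\dots,q_d$ be positive even integers with sum $2h$, where $h^2\le p/3$. Then, for an absolute constant $C$,
$$\big\|\kappa\big(T^{(q_0)},\dots,T^{(q_d)}\big)\big\|_F^2\le(Ch)^{Ch}\,p^{2-h}.$$

The proof is in Appendix A.5. The power of $p$ is the one that $p$ independent uniform unit vectors would give.

## 5 Related Work

**Shared ICA.** The model, its identifiability, and the strategy of aligning the views before diagonalizing are due to [1]. There the alignment uses Multiset CCA. We use three reference views instead, because this leaves the other subjects conditionally independent.

**Separation by variance diversity.** The principle is classical [6]. Bi et al. [2] express the minimax risk through a Riesz energy of the variance profiles, above a threshold that reads $n\gtrsim p/\delta^2$ in our regime. With unknown profiles, they search a grid whose size is exponential in $m$. They also multiply covariances from independent sample splits, as we do in (4). Our thresholds concern the range below theirs, where each single covariance matrix is dominated by noise, and our estimators allow a different mixing matrix in each view.

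**Joint diagonalization and tensors.** Maehara and Murota [7] compute a commutant by an eigenvalue problem. Steps 3 and 4 of Algorithm 1 follow the clipping and random contraction of Schramm and Steurer [8], who build on [9]. The exponent in $n_{\rm comp}$ is the one that tensor PCA [10, 11] suggests for a single spike in a $p\times p\times m$ array. Theorem 3 shows that it persists for a complete orthonormal basis of spikes.

**Low-degree bounds.** Auddy and Yuan [5] identify a gap between $p$ and $p^2$ samples for non-Gaussian ICA. The gap found here already occurs for Gaussian components. We use the cumulant inequality of Schramm and Wein [4]. Wein [12] treats tensor decomposition with independent components. Expanding invariant tensors over pairings is also central to Kunisky, Moore and Wein [13]. Our additional step is to control disconnected pairings by concentration on $SO(p)$.

**Limitations.** Theorem 3 is a statement about polynomials. It is evidence, not proof, that all efficient algorithms fail. Assumption 1 requires the fluctuations of the variances to be of the same order as their separation, so it excludes large subject effects common to all components when $\delta$ is small. The error is averaged over components. Algorithm 1 has a large polynomial running time, and we report no experiments.

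## 6 Conclusion and Future work

When noise diversity is the bottleneck and $m\le p$, the information in a ShICA study is governed by the total recording time $nm$. The part that low-degree methods can use is governed by $n\sqrt m$, and a spectral algorithm attains this. It remains open whether local optimization, as in ShICA-J or ShICA-ML, reaches the same threshold.

## A Proofs and Lemmas

### A.1 Results used

Besides Gaussian concentration, Bernstein's inequality and the Davis–Kahan and Wedin theorems, we use the following facts.

**(F1)** [14, Theorem 4.6.1] The sample covariance of $n\ge k$ independent isotropic sub-Gaussian vectors in $\mathbb R^k$ is within $C\sqrt{k/n}$ of $I_k$, with probability at least $1-2e^{-k}$.

**(F2)** [15, Chapter 4] Let $X_a$ be fixed $k\times k$ matrices with $\|\sum X_aX_a^\top\|\le v$ and $\|\sum X_a^\top X_a\|\le v$. For independent standard Gaussians or signs $g_a$, we have $\mathbb E\|\sum g_aX_a\|^2\le Cv\log(2k)$. By symmetrization, independent centered random matrices satisfy $\mathbb E\|\sum X_a\|^2\le C\log(2k)\sum\mathbb E\|X_a\|^2$.

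**(F3)** [16, Theorem 5.17] Let $\phi$ be a function of independent Haar matrices in $SO(p)$ that is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then $\mathbb P(\phi\ge\mathbb E\phi+t)\le e^{-(p-2)t^2/(24L^2)}$.

**(F4)** [17] Let $\Gamma$ be a connected multigraph without bridges, with loops allowed. Put a $p\times p$ matrix $Q^e$ of norm at most 1 on each arbitrarily oriented edge $e=(a,b)$. Then the graph sum
$$S_\Gamma=\sum_{l:V(\Gamma)\to\{1,\dots,p\}}\ \prod_{e=(a,b)}Q^e_{l(a)l(b)}$$
satisfies $|S_\Gamma|\le p$. This applies to every connected multigraph with even degrees, since such a graph has no bridge.

**(F5)** [4, Theorem 2.2] Let $\xi$ be a bounded scalar, $X$ a sub-Gaussian vector, and $Z$ a standard Gaussian vector independent of $(\xi,X)$. Define $\kappa_\alpha$ by
$$\frac{\mathbb E[\xi e^{\langle y,X\rangle}]}{\mathbb E[e^{\langle y,X\rangle}]}=\sum_\alpha\kappa_\alpha\frac{y^\alpha}{\alpha!}.$$
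Then every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E\big(f(X+Z)-\xi\big)^2\ge\mathbb E\xi^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!.$$
In [4], $\xi$ is a function of $X$. The general case follows because replacing $\xi$ by $\mathbb E[\xi\mid X]$ changes neither $\mathbb E[\xi f]$ nor the $\kappa_\alpha$.

### A.2 Proof of Proposition 1

In one half of the sample, write the data of view $i$ as $\sqrt{n/2}\,A_iY_i$, where $Y_i=S+\Sigma_i^{1/2}Z_i$. The matrices $S$ and $Z_i$ have size $p\times n/2$, and $Z_i$ has independent $\mathcal N(0,2/n)$ entries.

By (F1), with probability at least $1-4e^{-p}\ge1-1/n$, the Gram matrix of the $4p$ rows of $S,Z_1,Z_2,Z_3$ is $I_{4p}+O(\varepsilon)$ in both halves. We condition on $\mathcal F$ and work on this event.

*The reference frame.* For distinct $i,k\le3$ we have $\hat C_{ik}=A_i(I_p+O(\varepsilon))A_k^\top$. Hence $H^{-2}=A_1JA_1^\top$ for a symmetric $J=I_p+O(\varepsilon)$. The matrix $U=HA_1J^{1/2}$ is orthogonal, and $V=HA_1$ equals $U+O(\varepsilon)$.

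*Fluctuations.* The matrix $A_i$ cancels in (3):
$$K_i^{-1}=VY_1\,P(Y_i)\,Y_1^\top V^\top,\qquad P(Y)=Y^\top(YY^\top)^{-1}Y.$$
We replace this expression by a globally Lipschitz one. Let $\phi(t)=\min(2|t|,1)$ and $\psi(t)=1/\max(t,(2+2B)^{-1})$, and set
$$\Psi(Y)=\psi\Big(VY_1\,\phi\big((Y^\top Y)^{1/2}\big)\,Y_1^\top V^\top\Big).$$
A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. The matrix $\phi((Y^\top Y)^{1/2})$ is a diagonal block of $\phi$ applied to the symmetric dilation of $Y$. Since $\|VY_1\|\le C$, the map $\Psi$ is $C$-Lipschitz in Frobenius norm.

Put $N_i=\Psi(Y_i)-\mathbb E[\Psi(Y_i)\mid\mathcal F]$, and define $N_i'$ likewise. Gaussian concentration gives property 2.

*Removing the truncations.* Let $Z$ be distributed as $Z_i$. Let $\mathcal G$ be the event that $ZZ^\top-I_p$, $ZS^\top$ and $ZY_1^\top$ all have norm at most $C\varepsilon$. Its conditional probability is at least $1-Ce^{-p}$.

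For a diagonal $\Sigma$ with entries in $[1/B,B]$, put $Y=S+\Sigma^{1/2}Z$. On $\mathcal G$,
$$\Gamma(\Sigma):=YY^\top=I_p+\Sigma+O(\varepsilon),\qquad \Xi(\Sigma):=YY_1^\top=I_p+O(\varepsilon).$$
For $\varepsilon\le c$, the singular values of $Y$ exceed $1/2$ and the eigenvalues of $V\Xi^\top\Gamma^{-1}\Xi V^\top$ exceed $(2+2B)^{-1}$. Therefore
$$\Psi(Y)=V^{-\top}\Xi^{-1}\Gamma\,\Xi^{-\top}V^{-1}. \tag{6}$$
In particular, $K_i=\Psi(Y_i)$ for all $i\in\mathcal I$ and in both halves, except with probability $Cme^{-p}\le1/n$.

*Means.* Evaluate (6) at $\Sigma_i$ and at $\Sigma_k$ with the same $Z$. Since $\|\Sigma_i^{1/2}-\Sigma_k^{1/2}\|\le C\delta$, on $\mathcal G$ we have
$$\Gamma(\Sigma_i)-\Gamma(\Sigma_k)=\Sigma_i-\Sigma_k+O(\varepsilon\delta),\qquad \Xi(\Sigma_i)-\Xi(\Sigma_k)=O(\varepsilon\delta).$$
So the two values of $\Psi$ differ by $U(\Sigma_i-\Sigma_k)U^\top+O(\varepsilon\delta)$.

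Off $\mathcal G$, they differ by at most $C\delta\|Z\|_F$. By Cauchy–Schwarz, this event contributes at most $C\delta\sqrt p\,e^{-p/2}\le C\varepsilon\delta$ to the expectation. Thus
$$\mathbb E[\Psi(Y_i)-\Psi(Y_k)\mid\mathcal F]=U(\Sigma_i-\Sigma_k)U^\top+O(\varepsilon\delta).$$
Define $F_i$ as the average of the left side over $k\in\mathcal I$. This gives property 1 and the stated decomposition. ∎

*Consequences used in both upper bounds.* We may assume $n\ge Cp$, since otherwise the bounds are trivial. The exceptional events of Proposition 1 add at most $2/n$ to the risk. We therefore condition on $\mathcal F$ and treat the decomposition as exact.

Write a variance as half the mean squared difference over pairs. Dropping three views then lowers the variance in Assumption 1 by at most $C\delta^2/m$. Hence
$$\tau_{jl}:=\operatorname{avg}_i(\Delta_{ij}-\Delta_{il})^2\ge\delta^2/2\quad(j\ne l),\qquad \|F_i\|,\ \|F_i'\|\le C\delta. \tag{7}$$
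Property 2 and a net argument give
$$\mathbb E\|N_i\|^2\le C\varepsilon^2,\qquad \mathbb E\|\bar N\|^2\le C\varepsilon^2/m, \tag{8}$$
and the same for the second half. Finally, every bilinear map $\mathcal B$ satisfies
$$\operatorname{avg}\mathcal B(M_i,M_i')=\operatorname{avg}\mathcal B(F_i,F_i')+\operatorname{avg}\big[\mathcal B(F_i,N_i')+\mathcal B(N_i,F_i')+\mathcal B(N_i,N_i')\big]-\mathcal B(\bar N,\bar N'). \tag{9}$$

### A.3 Proof of Theorem 1

**Part (a).** We may assume $n\ge n_{\rm stat}$. For a unit vector $\mathbf q$, let
$$\hat f(\mathbf q)=\operatorname{avg}(\mathbf q^\top M_i\mathbf q)(\mathbf q^\top M_i'\mathbf q),\qquad f(\mathbf q)=\operatorname{avg}(\mathbf q^\top U\Delta_iU^\top\mathbf q)^2,$$
and put $\eta=\sup_{\mathbf q}|\hat f(\mathbf q)-f(\mathbf q)|$.

Apply (9) with $\mathcal B(M,M')=(\mathbf a^\top M\mathbf b)(\mathbf c^\top M'\mathbf d)$ for unit vectors $\mathbf a,\mathbf b,\mathbf c,\mathbf d$.

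- Replacing $F_i$ and $F_i'$ by $U\Delta_iU^\top$ changes the first term by $O(\varepsilon\delta^2)$, uniformly.
- The two mixed averages are sub-Gaussian with variance proxy $C\delta^2/(mn)$.
- The terms $\mathcal B(N_i,N_i')$ are independent, centered and sub-exponential with scale $C/n$.
- The last term is at most $\|\bar N\|\|\bar N'\|$, which has mean at most $Cp/(mn)$.

The supremum of a 4-linear form over unit vectors is at most twice its maximum over a product of $1/8$-nets, and this product has at most $17^{4p}$ points. Bernstein's inequality and a union bound give
$$\mathbb E\eta\le C\Big(\varepsilon\delta^2+\delta\sqrt{\frac p{mn}}+\frac1n\Big(\sqrt{\frac pm}+\frac pm\Big)\Big)\le C\delta^2\sqrt{\frac{n_{\rm stat}}n}.$$

Let $R=\hat Q^\top U$. The matrix $(R_{jl}^2)$ is doubly stochastic, so by (7),
$$\sum_lf(\mathbf u_l)-\sum_jf(\hat{\mathbf q}_j)=\frac12\sum_j\sum_{k,l}R_{jk}^2R_{jl}^2\,\tau_{kl}\ \ge\ \frac{\delta^2}4\Big(p-\sum_{j,l}R_{jl}^4\Big).$$
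The left side is at most $2p\eta$, because $\hat Q$ maximizes (4). Also $\sum_jR_{jl}^4\le\max_jR_{jl}^2$ and $\hat WA_1=R+O(\varepsilon)$. Hence $\operatorname{err}(\hat W)\le8\eta/\delta^2+C\varepsilon$, which proves (a).

**Part (b).** Let $A_1=O$ be Haar, and fix unit rows $\mathbf w_j$. The function
$$O\mapsto\Big(\frac1p\sum_l\max_j\langle\mathbf w_j,\mathbf o_l\rangle^2\Big)^{1/2}$$
is $p^{-1/2}$-Lipschitz and has mean at most $C\sqrt{(\log p)/p}$. By (F3), any fixed matrix has error at most $3/4$ with probability at most $e^{-cp^2}$. Fano's inequality gives, for every estimator,
$$\mathbb P\big(\operatorname{err}(\hat W)\le3/4\big)\le\frac{\mathsf I+\log2}{cp^2}, \tag{10}$$
where $\mathsf I$ is the mutual information between $O$ and the data.

*First prior.* Use (2), and reveal $O\mathbf s$ and all the $O\mathbf n_i$ separately. Compare their law given $O$ with the standard Gaussian law. In the basis $O$, it factorizes over views and components, so $\mathsf I\le mp\,\mathsf K$ with
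$$\mathsf K=\mathrm{KL}\Big(\tfrac12\mathcal N\big(0,(1+\delta)I_n\big)+\tfrac12\mathcal N\big(0,(1-\delta)I_n\big)\ \Big\|\ \mathcal N(0,I_n)\Big).$$
Convexity gives $\mathsf K\le-\frac n4\log(1-\delta^2)\le n\delta^2$. The corresponding $\chi^2$ divergence equals
$$\tfrac12(1-\delta^2)^{-n/2}+\tfrac12(1+\delta^2)^{-n/2}-1,$$
which is at most $Cn^2\delta^4$ when $n\delta^2\le1$. Thus $\mathsf I\le Cmp\min(n\delta^2,n^2\delta^4)$.

*Second prior.* Fix variances that satisfy Assumption 1. Take $A_1=O$ and $A_i=I_p$ for $i>1$, and reveal $\mathbf s$. Comparing $\mathcal N(O\mathbf s,O\Sigma_1O^\top)$ with $\mathcal N(0,I_p)$ gives $\mathsf I\le Cnp$.

If $n\le c\,n_{\rm stat}$, then $n\le3cp$, or $n\delta^2\le3cp/m$, or $n\delta^2\le3c\sqrt{p/m}$. In each case, for $c$ small enough, one of the two priors makes (10) at most $0.1$. The Bayes risk is then at least $0.675$. Parameters that violate Assumption 1 contribute at most $0.1$ to it, which proves (b). ∎

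### A.4 Proof of Theorem 2

We may assume $n\ge n_{\rm comp}$.

*Estimating the commutant.* Let $\mathcal L(X)=\operatorname{avg}[U\Delta_iU^\top,[U\Delta_iU^\top,X]]$. Then $\mathcal L(\mathbf u_j\mathbf u_l^\top)=\tau_{jl}\mathbf u_j\mathbf u_l^\top$. By (7), its kernel is spanned by the $\mathbf u_l\mathbf u_l^\top$ and its other eigenvalues are at least $\delta^2/2$. Let $\Pi$ be the orthogonal projector onto this kernel.

Apply (9) with $\mathcal B(M,M')=[M,[M',\cdot\,]]$, an operator of norm at most $4\|M\|\|M'\|$. The bracketed summands are independent and centered. By (F2), (7) and (8),
$$\mathbb E\|\hat{\mathcal L}-\mathcal L\|^2\le C\Big(\varepsilon^2\delta^4+\frac{\log p}m\big(\varepsilon^2\delta^2+\varepsilon^4\big)\Big).$$
The Davis–Kahan theorem gives $\gamma:=\|\hat\Pi-\Pi\|\le C\|\hat{\mathcal L}-\mathcal L\|/\delta^2$. Put $a=\varepsilon^2\delta^{-2}\sqrt{(\log p)/m}$, so that $\varepsilon^2+a=n_{\rm comp}/n\le1$. Then
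$$\mathbb E\gamma^2\le C\Big(\varepsilon^2+a\sqrt{\frac{\log p}m}+a^2\Big)\le C\,\frac{n_{\rm comp}}n. \tag{11}$$

It remains to show that $\operatorname{err}(\hat W)\le C(\gamma^2+\varepsilon^2)$ with probability at least $1-e^{-p}$ over the draws in step 4. We may assume that $\gamma$ is below a small constant.

*Clipping.* For $\Pi$, both arrays in step 3 have norm 1. Each clipping is therefore the Euclidean projection onto a convex set that contains $\Pi$. The second clipping multiplies every block on the right by the same contraction, so it preserves the first constraint. Hence both arrays of $\tilde\Pi$ have norm at most 1, and
$$\|\tilde\Pi-\Pi\|_F^2\le\|\hat\Pi-\Pi\|_F^2\le2p\gamma^2 .$$
Call $l$ *good* if $\|\tilde\Pi(\mathbf u_l\mathbf u_l^\top)-\mathbf u_l\mathbf u_l^\top\|_F\le0.01$. The matrices $\mathbf u_l\mathbf u_l^\top$ are orthonormal, so all but $C\gamma^2p$ indices are good.

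*Every recorded vector is accurate.* For any unit vector $\mathbf v$, the matrix $\hat\Pi(\mathbf v\mathbf v^\top)$ is within $\gamma$ of $\sum_l\langle\mathbf v,\mathbf u_l\rangle^2\mathbf u_l\mathbf u_l^\top$. If the test in step 4 is passed, then one of the weights $\langle\mathbf v,\mathbf u_l\rangle^2$ is at least $3/4$ and the others are at most $1/4$. By Wedin's theorem, the recorded vector is within $C\gamma$ of the corresponding $\pm\mathbf u_l$.

*Every good index is found.* Fix a good $l$. Write $G=g\,\mathbf u_l\mathbf u_l^\top+G'$, where $g$ is standard Gaussian and independent of $G'$. Jensen's inequality and (F2) give
$$\mathbb E\|\tilde\Pi(G')\|\le\mathbb E\|\tilde\Pi(G)\|\le C_1\sqrt{\log p}.$$
With probability at least $p^{-C_2}$, both $\|\tilde\Pi(G')\|\le2C_1\sqrt{\log p}$ and $g\ge200C_1\sqrt{\log p}$ hold. In that case $\|\tilde\Pi(G)/g-\mathbf u_l\mathbf u_l^\top\|\le0.02$. So $|\langle\mathbf v,\mathbf u_l\rangle|\ge0.96$, the test is passed, and a vector near $\pm\mathbf u_l$ is recorded. After $p^{C_2+2}$ draws, all good indices have been found except with probability $pe^{-p^2}$.

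Step 5 keeps one vector for each index found. The corresponding row of $\hat WA_1$ is $\pm\mathbf e_l^\top+O(\gamma+\varepsilon)$. Thus each good index contributes at most $C(\gamma^2+\varepsilon^2)/p$ to the error, and the other indices contribute at most $C\gamma^2$ in total. With (11), this proves the theorem. ∎

### A.5 Proof of Proposition 2

Write $\kappa$ for the cumulant tensor. It has $2h$ indices.

*Step 1: reduction to pairings.* Since the $q_a$ are even, the joint law of the $T^{(q_a)}$ is the same whether $O$ is Haar on $SO(p)$ or on the full orthogonal group. So $\kappa$ is orthogonally invariant. By the first fundamental theorem of invariant theory, it lies in the span of the tensors $E_\pi$. Here $\pi$ is a perfect matching of the $2h$ indices, and $E_\pi$ is the corresponding product of Kronecker deltas.

The Gram matrix of the $E_\pi$ has nonnegative entries and diagonal $p^h$. By Wick's formula, each row sums to
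$$p(p+2)\cdots(p+2h-2)\le e^{h^2/p}p^h\le\tfrac32p^h .$$
Its smallest eigenvalue is thus at least $p^h/2$, and
$$\|\kappa\|_F^2\le2p^{-h}\sum_\pi\langle\kappa,E_\pi\rangle^2 .$$
There are at most $(2h)^h$ matchings, so it suffices to prove
$$|\langle\kappa,E_\pi\rangle|\le(Ch)^{Ch}\,p. \tag{12}$$

*Step 2: graph sums.* The matching $\pi$ defines a multigraph on $\{0,\dots,d\}$ with $h$ edges, in which vertex $a$ has even degree $q_a$. Let $\Gamma_1,\dots,\Gamma_k$ be its connected components. Note that $k\le d+1\le h$.

Given a partition $\mathcal P$ of the vertices, assign an independent Haar matrix to each block. Let $O_a$ be the matrix of the block that contains $a$. Put $O_a^\top O_b$ on each edge $(a,b)$, and let $S_r^{\mathcal P}$ be the resulting graph sum of $\Gamma_r$. The expression of cumulants through moments reads
$$\langle\kappa,E_\pi\rangle=\sum_{\mathcal P}\mu(\mathcal P)\,\mathbb E\prod_{r=1}^kS_r^{\mathcal P},\qquad \mu(\mathcal P)=(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!. \tag{13}$$
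We have $\sum_{\mathcal P}|\mu(\mathcal P)|\le h^{2h}$, and $|S_r^{\mathcal P}|\le p$ by (F4). This proves (12) when $k=1$. For $k\ge2$, single terms can be as large as $p^k$, so we need cancellation.

*Step 3: cancellation.* Expand each expectation in (13) into scalar cumulants:
$$\mathbb E\prod_rS_r^{\mathcal P}=\sum_{\mathcal Q}\ \prod_{Q\in\mathcal Q}\kappa\big(S_r^{\mathcal P}:r\in Q\big),$$
where $\mathcal Q$ runs over the partitions of $\{1,\dots,k\}$.

Fix $\mathcal Q$ with at least two blocks, and let $\tau$ be the partition that it induces on the vertices. Each factor depends only on the restriction of $\mathcal P$ to one block of $\tau$. So the product depends on $\mathcal P$ only through the common refinement $\mathcal P\wedge\tau$.

Now $\mu(\mathcal P)$ is the Möbius function $\mu(\mathcal P,\hat1)$ of the partition lattice, and $\tau\ne\hat1$. Weisner's theorem [18, Corollary 3.9.3], applied to the interval $[\sigma,\hat1]$, states that
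$$\sum_{\mathcal P:\ \mathcal P\wedge\tau=\sigma}\mu(\mathcal P)=0\qquad\text{for every }\sigma\le\tau .$$
Hence this $\mathcal Q$ contributes nothing to (13), and
$$\langle\kappa,E_\pi\rangle=\sum_{\mathcal P}\mu(\mathcal P)\,\kappa\big(S_1^{\mathcal P},\dots,S_k^{\mathcal P}\big). \tag{14}$$

*Step 4: concentration.* A graph sum is linear in the matrix on any given edge $e$, say $S_\Gamma=\langle Q^e,X\rangle$. The quantity $\|X\|_F^2$ is itself a graph sum. Its graph consists of two copies of $\Gamma-e$, with each endpoint of $e$ identified with its copy.

If $\Gamma$ is connected with even degrees, then $\Gamma-e$ is connected. The glued graph is then connected with even degrees. By (F4), $\|X\|_F\le\sqrt p$.

Changing the edge matrices one at a time shows that $S_r^{\mathcal P}$ is a $2h\sqrt p$-Lipschitz function of the Haar matrices. By (F3),
$$\big(\mathbb E|S_r^{\mathcal P}-\mathbb ES_r^{\mathcal P}|^k\big)^{1/k}\le Ch\sqrt k .$$
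A cumulant of order $k\ge2$ is unchanged when its arguments are centered. Expressing it through moments and using Hölder's inequality bounds each cumulant in (14) by $k^{2k}(Ch\sqrt k)^k\le(Ch)^{Ch}$. This proves (12) for $k\ge2$. ∎

### A.6 Proof of Theorem 3

*An additive Gaussian model.* For every sample, reveal $O\mathbf s$ and each $O\mathbf n_i$. A polynomial in the data is a polynomial of no larger degree in these vectors. Arrange them in groups $b$, of size $n_b$ and amplitude $\delta_b$:

- The $n$ noise vectors of one view form a group of amplitude $\delta$.
- Each sample of $O\mathbf s$ forms its own group. Its amplitude is $0$ for Gaussian components and $1/2$ for the density (5).

Given $O$ and independent uniform signs $g_{bl}$, all the vectors are independent. Those in group $b$ have law $\mathcal N(0,I_p+\delta_bO\operatorname{diag}(g_b)O^\top)$. In both cases, $\Lambda=\sum_bn_b^2\delta_b^4$.

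Multiply all the vectors by $\sqrt2$. Their joint law with $O$ is then that of $X+Z$, where $Z$ is standard Gaussian and independent of $(O,X)$. The vectors of $X$ in group $b$ have conditional covariance $I_p+2\delta_bO\operatorname{diag}(g_b)O^\top$, which is positive semidefinite because $\delta_b\le1/2$.

*The generating function.* Index the vectors by $t$, and write $y=(\mathbf y_t)_t$. Averaging over the signs gives
$$\mathbb E[e^{\langle y,X\rangle}\mid O]=e^{|y|^2/2+\mathcal H},\qquad \mathcal H=\sum_b\sum_l\log\cosh\Big(\delta_b\sum_{t\in b}\langle\mathbf y_t,\mathbf o_l\rangle^2\Big).$$
The factor $e^{|y|^2/2}$ cancels in the ratio of (F5). Collecting these ratios for all entries of $T$, we obtain, near $y=0$,
$$\Theta(y)=\frac{\mathbb E[Te^{\mathcal H}]}{\mathbb E[e^{\mathcal H}]}=\sum_{d\ge0}\frac1{d!}\,\kappa(T,\underbrace{\mathcal H,\dots,\mathcal H}_d). \tag{15}$$

For a tensor-valued polynomial $P=\sum_\alpha P_\alpha y^\alpha$, put $\|P\|_*^2=\sum_\alpha\alpha!\,\|P_\alpha\|_F^2$. Let $\Theta_q$ be the homogeneous part of $\Theta$ of degree $q$. Summing (F5) over the entries of $T$ gives
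$$\mathbb E\|f-T\|_F^2\ge p-\sum_{q\le D}\|\Theta_q\|_*^2. \tag{16}$$
If $P$ is obtained by contracting $q$ indices of a tensor $A$ with $y$, then $\|P\|_*^2\le q!\,\|A\|_F^2$. Indeed, equality holds when $A$ is symmetric in those indices, and symmetrizing does not increase the norm.

*Bounding the terms.* Write $\log\cosh v=\sum_{k\ge1}c_kv^{2k}$. The product formula for $\cosh$ gives $|c_k|\le1$. Let $P_b$ be the coordinate projector onto the indices $t\in b$, viewed as a tensor of order two. Pairing each index $t$ with a spatial index, we have
$$\mathcal H=\sum_{k\ge1}c_k\big\langle J_k\otimes T^{(4k)},\,y^{\otimes4k}\big\rangle,\qquad J_k=\sum_b\delta_b^{2k}P_b^{\otimes2k}.$$
The groups are disjoint, so $\|J_k\|_F^2=\sum_b(n_b^2\delta_b^4)^k\le\Lambda^k$.

Substitute this into (15). Only degrees $q=4r$ occur. For $r\ge1$, the polynomial $\Theta_{4r}$ is a sum over the $2^{r-1}$ compositions $r=k_1+\dots+k_d$. Up to a scalar of modulus at most 1, each term has coefficient tensor
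$$J_{k_1}\otimes\dots\otimes J_{k_d}\otimes\kappa\big(T^{(4)},T^{(4k_1)},\dots,T^{(4k_d)}\big).$$
For $4r\le D$, Proposition 2 applies with $h=2r+2\le D$. It gives
$$\|\Theta_{4r}\|_*^2\le4^r\,(4r)!\,\Lambda^r\,(Cr)^{Cr}\,p^{-2r}\le\big(D^{C_3}\Lambda/p^2\big)^r$$
for an absolute constant $C_3$. If $\Lambda\le p^2/D^{C_3+1}$, these terms sum to at most 1.

Finally, for an independent copy $O'$ of $O$,
$$\|\Theta_0\|_*^2=\|\mathbb ET\|_F^2=\sum_{j,l}\mathbb E\langle\mathbf o_j,\mathbf o_l'\rangle^4=\frac{3p}{p+2}\le3 .$$
Inserting these bounds in (16) proves the theorem. ∎
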